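# No Stride, No Reshape: How Many Parameters Does Striding Save in CNNs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Lucey showed that a strided all convolutional net can be evaluated by a net with unit stride. Their net reads a reshaped image, and its size can grow exponentially with the number of strided layers. We show that the reshape is unnecessary and that, up to a constant factor, the cost is only additive. Consider a ReLU net with $L$ layers and $P$ filter entries, mapping $C_0$ channels of side $n$ to $C_L$ channels of side $m$. We construct a zero-padded ReLU net, with neither stride nor dilation, that computes exactly the same function of the same input. It has depth $O(L+\log n)$ and $O(P+C_0^2n+C_L^2m)$ filter entries, zeros included. None of the three terms can be dropped. For classifiers, the worst-case size is $\Theta(P+C_0^2n)$.

## 1. Introduction

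Most convolutional neural networks (CNNs) lower the resolution of their feature maps by striding. A few strided layers let small filters see a whole image, so striding is usually regarded as a way to save parameters. To measure the saving, one must compare a strided net with the smallest non-striding net that computes the same function.

Kong and Lucey [1, Theorem 2] gave one such equivalent net. They split every feature map into its sub-sampled copies and treat the copies as channels. This has two costs. First, the input has to be split as well, and that reshape is itself a strided operation. Second, by their count, each layer grows by the square of the product of the later strides. For a fixed-width net that halves an $n\times n$ image until one pixel remains, the size goes from order $\log n$ to order $n^4$ (Section 8). From this growth they conclude that striding acts as parameter sharing among channels.

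This paper asks how much of the growth is necessary. For a classifier on grey or colour images, the answer is **a constant factor, plus a term linear in the side of the image**.

The idea is to leave the surviving samples where they are after a strided layer, and to store channels in the gaps between them. The next filter then needs more taps but reads fewer channels, and the two effects cancel. When the gaps become too wide for the channels to fill, the net moves the samples together. Each such move at least halves their spacing, so the costs of the moves form a geometric series.

**Contributions:**

- We remove all strides from an all convolutional net, in any dimension and exactly for all real inputs, without reshaping the input or sub-sampling the output. The new net has size $O(P+C_0^2n+C_L^2m)$ and depth $O(L+\log n)$ (Theorem 2).
- We prove that each term of the size bound is needed, whatever the depth of the non-striding net (Theorem 3).
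- We show that the bound fails without padding. We also determine what a free reshape can achieve: for the two-dimensional nets just mentioned, the optimal worst-case size is $\Theta(n^{4/5})$ (Propositions 1 and 2).

## 2. Related Work

Springenberg et al. [2] proposed replacing pooling by strided convolution, which leads to the all convolutional nets studied in [1] and here. The identity behind [1] is the polyphase decomposition of multirate signal processing [3]. It also underlies sub-pixel convolution [4] and the construction of orthogonal strided layers [5]. Recently, Stier [6] used it to serialize shallow strided CNNs, keeping a stride in the first layer.

A second approach evaluates the strided net at all shifts, by fragmentation or dilation [7, 8, 9], and reads the original outputs on a sub-lattice. Dilation moves the stride into the filter. Written as an ordinary filter, a filter dilated by $S$ in dimension $d$ is larger by a factor of order $S^d$.

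Zero padding is known to reveal absolute position to a CNN [10]. Hwang and Kang [11] used it to prove universal approximation by zero-padded fully convolutional nets. Their result concerns density, whereas we need exact equality with a sharp size bound.

The closest precedent for our construction comes from encrypted inference. Lee et al. [12] pack channels into the gaps left by striding, using rotations and externally supplied masks. Our folding is that packing idea. Our compaction follows the digit-by-digit data concentration used on parallel computers [13], and switching off a ReLU with a large negative input is folklore. What we add is a way to generate the masks and schedule the moves inside an ordinary CNN at optimal total size, together with the lower bounds.

## 3. Prerequisite: Layers, Folding and Gates

Fix the spatial dimension $d\ge1$. Constants in $O(\cdot)$ depend only on $d$. Write $[n]=\{0,\dots,n-1\}$ and $t_+=\max(t,0)$, and let $\chi(\cdot)$ be the indicator of a condition. For a shape $\mathbf n=(n_1,\dots,n_d)$ put
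$$[\mathbf n]=\prod_\alpha[n_\alpha],\qquad |\mathbf n|=\prod_\alpha n_\alpha,\qquad \bar n=\max_\alpha n_\alpha .$$
Operations and inequalities on shapes are coordinatewise. A feature map with $c$ channels is a function $X:[\mathbf n]\to\mathbb R^c$, extended by zero to $\mathbb Z^d$.

**Definition 1 (Layer).** A layer with $c$ input channels, $c'$ output channels, filter shape $\mathbf k$, stride $s$ and paddings $\mathbf p,\mathbf p'\ge0$ maps $X$ to
$$Y(i)=\eta\Big(\beta+\sum_{\kappa\in[\mathbf k]}H(\kappa)X(si+\kappa-\mathbf p)\Big),\qquad i\in[\mathbf n'],\tag{1}$$
where $\mathbf n'=\lfloor(\mathbf n+\mathbf p+\mathbf p'-\mathbf k)/s\rfloor+1\ge1$. Here $H(\kappa)\in\mathbb R^{c'\times c}$, and $\eta$ applies to each channel its own scalar activation, possibly the identity.

The *size* of the layer is $cc'|\mathbf k|$. The layer is *pointwise* if $\mathbf k=1$ and $s=1$. A *net* is a composition of layers, and its size is the sum of their sizes. It is *non-striding* if all strides are one. It is a *ReLU net* if all activations are ReLU or the identity.

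Size counts every filter entry, including zeros and repeated values. The number of biases never exceeds it.

**Definition 2 (Admissible net).** A net is *admissible* if every layer has $\mathbf p+\mathbf p'\le\mathbf k-1$, and every activation satisfies $|\eta(t)|\le\lambda(1+|t|)$ for some $\lambda$.

This covers unpadded and "same" convolutions, fully connected layers, and the usual activations. The shapes in an admissible layer satisfy
$$s(\mathbf n'-1)\le\mathbf n-1,\qquad s\mathbf n'\ge\mathbf n-\mathbf k+1.\tag{2}$$

We call the domain of a feature map in the non-striding net its *canvas*.

**Property 1.** Let $\mathbf p,\mathbf q\ge0$ and $\mathbf N'\ge\mathbf N-\mathbf q$. Every map
$$Z\mapsto\eta\Big(\beta+\sum_{-\mathbf p\le v\le\mathbf q}A_vZ(\,\cdot+v)\Big)$$
from canvas $[\mathbf N]$ to canvas $[\mathbf N']$ is a unit-stride layer with filter shape $\mathbf p+\mathbf q+1$.

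Indeed, take $\mathbf p'=\mathbf N'-\mathbf N+\mathbf q$. The offset $0$ is always available, so such a layer can also copy channels.

**Definition 3 (Spacing).** A map $Z$ on $[\mathbf N]$ *holds* $X:[\mathbf n]\to\mathbb R^c$ *at spacing* $\sigma$ if $\sigma\mathbf n\le\mathbf N$ and $Z(\sigma i)=X(i)$ for all $i\in[\mathbf n]$. It is *clean* if it vanishes at all other sites.

For $1\le r\le\sigma$, let $w=\lceil c/r^d\rceil$. Divide the $c$ channels into groups of $w$, indexed by $u\in[r]^d$ and completed with zeros. Denote the groups by $Z^u$ and $X^u$.

**Property 2 (Folding).** Suppose a clean $Z$ holds $X$ at spacing $\sigma$. Its *$r$-fold*
$$\hat Z(x)=\sum_{u\in[r]^d}Z^u(x-u)$$
satisfies $\hat Z(\sigma i+u)=X^u(i)$ for $i\in[\mathbf n]$ and $u\in[r]^d$, and vanishes elsewhere. Conversely, *unfolding*, which stacks the maps $\hat Z(\,\cdot+u)$ and drops the added zeros, gives a map holding $X$ at spacing $\sigma$. Each operation is a unit-stride layer of size $cwr^d\le c(c+r^d)$.

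This holds because the boxes $\sigma i+[r]^d$ are disjoint and lie in the canvas.

Cleaning a map requires multiplication by a mask. We first allow this as an extra operation, and then show how to eliminate it.

**Definition 4 (Gated net).** A gated net has *data* channels and *control* channels. It starts on a canvas $[\mathbf N]\supseteq[\mathbf n]$. The initial data is the input, extended by zero. The initial control is one channel $\mathbb 1$, equal to one on the canvas, which is kept throughout. Each step is one of the following.

1. A unit-stride layer that does not enlarge the canvas. Data outputs read only data, and their activations grow at most linearly. Control outputs read only control, have no bias, and use ReLU or the identity.
2. A *gate*, which multiplies each data channel by a chosen $\{0,1\}$-valued control channel.

Layer sizes count both kinds of channel. The size of a gate is the square of the total number of channels. Depth is the number of steps.

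Control channels do not depend on the input. Carrying $O(1)$ of them changes the size of a step by a constant factor, and we do so without comment.

**Property 3 (Masks).** Suppose a gated net currently has $w$ channels on $[\mathbf N]$.

(a) For any $\phi:[N_\alpha]\to\mathbb R$, one layer of size $O(w^2\bar N)$ appends the control channel $x\mapsto\phi(x_\alpha)$.

(b) For an integer-valued control channel $\phi$ and an integer $t$, two layers of size $O(w^2)$ append $\chi(\phi\ge t)$.

*Proof.* Let $\epsilon_\alpha$ be the unit vector of axis $\alpha$, and put $\phi(-1)=0$. Then
$$\phi(x_\alpha)=\sum_{v=0}^{N_\alpha-1}\big(\phi(v)-\phi(v-1)\big)\,\mathbb 1(x-v\epsilon_\alpha),$$
because the terms with $v>x_\alpha$ read the padding. For (b), use $\chi(\phi\ge t)=(\phi-(t-1)\mathbb 1)_+-(\phi-t\mathbb 1)_+$. ∎

**Property 4 (Removing gates).** Consider a gated net of size $Q$ and depth $D\ge1$, with $C_0$ input channels and initial canvas $[\mathbf N]$. Its data output is computed, for all real inputs, by a non-striding net of size $O(Q+C_0^2\bar N)$ and depth $O(D)$. The only activations added are ReLU and the identity.

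*Proof.* Let $M=1+\|X\|_1$, where the norm is taken over all sites and channels. Two pointwise layers pad the input to $[\mathbf N]$ and append the channel $x\mapsto\|X(x)\|_1$. Next, $d$ layers sum this channel along the axes, with filters of length $2N_\alpha-1$. The last of them adds the bias one. We now have the data and the channel $M\mathbb 1$, at size $O(C_0^2\bar N)$.

Run the gated net with $M\mathbb 1$ in place of $\mathbb 1$. Control computations are positively homogeneous, so each control channel $g$ becomes $Mg$.

The activations grow at most linearly and $M\ge1$. By induction over the steps, there is a constant $K$, independent of $X$, such that every data value $z$ of the gated net satisfies $|z|\le KM$. For $g\in\{0,1\}$ we therefore have
$$gz=\big(z-K(M-Mg)\big)_+-\big(-z-K(M-Mg)\big)_+ .$$
Two pointwise layers, with at most twice as many channels, thus replace each gate. ∎

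## 4. Removing Stride from a Convolution

We begin with one layer whose input is already spread out by earlier strides.

**Theorem 1.** Consider an admissible layer (1). Suppose a clean $Z$ on $[\mathbf N]$ holds its input $X$ at spacing $\sigma$. Let
$$\max\big(s\sigma\mathbf n',\ \mathbf N-\sigma(\mathbf k-1)\big)\le\mathbf N'\le\mathbf N .$$
Then two unit-stride layers turn $Z$ into a map on $[\mathbf N']$ that holds $Y$ at spacing $s\sigma$. Their total size is
$$O\big((c+\sigma^d)(c+c'|\mathbf k|)\big).$$

*Proof.* The first layer computes the $\sigma$-fold $\hat Z$. It has $w=\lceil c/\sigma^d\rceil$ output channels and size at most $c(c+\sigma^d)$.

Divide the columns of $H(\kappa)$ into the corresponding groups $H^u(\kappa)$. The second layer is
$$Z'(x)=\eta\Big(\beta+\sum_{\kappa\in[\mathbf k]}\sum_{u\in[\sigma]^d}H^u(\kappa)\,\hat Z\big(x+\sigma(\kappa-\mathbf p)+u\big)\Big).$$
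By Property 2, $\hat Z(\sigma i'+u)=X^u(i')$ for every $i'\in\mathbb Z^d$, including those where both sides are zero. Hence $Z'(s\sigma i)=Y(i)$ for $i\in[\mathbf n']$.

All offsets lie between $-\sigma\mathbf p$ and $\sigma\mathbf k-1$. By Property 1, the canvas $[\mathbf N']$ is attainable with filter shape $\sigma(\mathbf p+\mathbf k)\le2\sigma\mathbf k$. The second layer therefore has size at most $wc'(2\sigma)^d|\mathbf k|\le2^d(c+\sigma^d)c'|\mathbf k|$. ∎

The spacing thus costs only a constant factor while $\sigma^d=O(c)$. To maintain this condition we must be able to reduce the spacing. The parameter $j$ in the next lemma trades size for depth.

**Lemma 1 (Compaction).** Let $1\le r\le\sigma$, $\sigma\mathbf n\le\mathbf N$ and $r\mathbf n\le\mathbf N'\le\mathbf N$. Suppose the data $Z$ has $w$ channels on $[\mathbf N]$ and is supported on the sites $\sigma i+u$ with $i\in[\mathbf n]$ and $u\in[r]^d$. For every integer $j\ge1$, a sequence of gated steps produces $Z'$ on $[\mathbf N']$ with
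$$Z'(ri+u)=Z(\sigma i+u)$$
for these $i$ and $u$, and $Z'=0$ elsewhere. The sequence has size $O(2^{j/2}w^2\bar N)$ and depth $O\big(1+\log(1+\lceil\log_2\bar N\rceil/j)\big)$.

*Proof.* We treat the axes one after another. Fix an axis, and let $x,i,u,n,N$ denote components along it. Put $T=\lceil\log_2n\rceil$, so that $\sigma2^T\le2N$.

For $0\le t\le T$, say that the data is in *state* $t$ if the slice originally at $\sigma i+u$ is now at
$$x_t(i,u)=\sigma2^t\lfloor i/2^t\rfloor+r\,(i\bmod2^t)+u,$$
and all other slices vanish. Since
$$0\le r\,(i\bmod 2^t)+u<\sigma2^t,\tag{3}$$
these positions are distinct. They satisfy $0\le x_t\le x_0<N$. We start in state $0$ and must reach state $T$.

**One jump.** Let $t<t'$ and $B=2^{t'-t}$, and put $b=\lfloor i/2^t\rfloor\bmod B$. Direct substitution gives
$$x_{t'}(i,u)=x_t(i,u)-b\,2^t(\sigma-r).$$
By (3), $b=\lfloor x_t/(\sigma2^t)\rfloor\bmod B$, so $b$ can be read from the current position. Define the masks
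$$g_b(x)=\chi\big(\lfloor x/(\sigma2^t)\rfloor\bmod B=b\big),\qquad b\in[B].$$
Then the map
$$Z\mapsto\sum_{b\in[B]}(g_bZ)\big(\,\cdot+b\,2^t(\sigma-r)\big)\tag{4}$$
takes state $t$ to state $t'$.

To obtain the masks, use Property 3(a) once for the axis to create
$$\nu(x)=\#\{\,1\le h\le T:\ \sigma2^h\text{ divides }x\,\}.$$
Property 3(b) gives $\gamma=\chi(\nu\ge t')$, which marks the multiples of $\sigma2^{t'}$. One further layer gives all the masks:
$$g_b(x)=\sum_{v=b\sigma2^t}^{(b+1)\sigma2^t-1}\gamma(x-v).$$
Now make $B$ copies of the data, gate them, and form the sum (4) in one layer. The jump uses $O(1)$ steps, $O(wB)$ channels and one-dimensional filters of length at most $\sigma2^{t'}$. Its size is $O(w^2B^2\sigma2^{t'})$.

**Choice of jumps.** Put $a_0=0$ and
$$a_{l+1}=\min\big\{T,\ a_l+\lceil(a_l+j)/4\rceil\big\},$$
stopping when $T$ is reached. Visit the states $T-a_l$ in increasing order.

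For the jump from $T-a_{l+1}$ to $T-a_l$, we have $B^2\le4\cdot2^{(a_l+j)/2}$ and $\sigma2^{t'}\le2N2^{-a_l}$. Its size is therefore $O(2^{j/2}w^2N2^{-a_l/2})$. The $a_l$ are distinct nonnegative integers, so these sizes sum to $O(2^{j/2}w^2N)$.

Before the last increment, $a_l+j$ grows by a factor of at least $5/4$ each time. Hence there are at most $1+\log_{5/4}(1+T/j)$ jumps.

Finally, one layer of size $O(w^2N)$ crops the axis to the required length, by Property 1. ∎

## 5. Removing Stride from a CNN

Two difficulties arise in combining these tools. Consider a net with $c$ channels whose first layer has stride two. Compacting right after that layer would cost order $c^2n$, because the gaps are too small to absorb the channels. Creating a mask at that point would cost just as much, because a long filter is charged for every channel passing through its layer.

We therefore compact only when the data folds into a single channel. At that moment we also prepare all the masks needed before the next compaction.

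**Theorem 2.** Let $F$ be an admissible net with $L$ layers and size $P$. Suppose its input has $C_0$ channels and longest side $n$, and its output has $C_L$ channels and longest side $m$. There is a non-striding net $G$ with $G(X)=F(X)$ for every real input $X$, such that
$$\operatorname{size}(G)=O\big(P+C_0^2n+C_L^2m\big),\qquad\operatorname{depth}(G)=O(L+\log n).$$
The architecture of $G$ depends only on that of $F$. Its activations are those of $F$, ReLU and the identity. In particular, if $F$ is a ReLU net, so is $G$.

One may also insist that no hidden channel of $G$ use the identity. Writing $t=t_+-(-t)_+$ achieves this at a factor of four in size.

*Proof.* We build a gated net and then apply Property 4.

**Normalization.** Suppose the stride of a layer exceeds the longest side of its input. The output then has one site, and lowering the stride to that side changes nothing. So we may assume $s\le\bar n$ in each layer, where $\mathbf n$ is that layer's input shape.

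Suppose a layer has $c>c'|\mathbf k|$. Replace it by two layers. The first is pointwise and linear, and computes the $c'|\mathbf k|$ channels $(H(\kappa)X)_\kappa$. The second has the original filter shape, stride, padding, bias and activation, and selects block $\kappa$ at tap $\kappa$. Their sizes are $cc'|\mathbf k|$ and $(c'|\mathbf k|)^2\le cc'|\mathbf k|$.

After at most doubling $P$ and $L$, we may thus assume that every non-pointwise layer satisfies
$$c\le c'|\mathbf k|.\tag{5}$$
In particular, $c^2$ is at most the size of such a layer.

**Spacings.** Start with $\sigma=1$ and go through the layers of $F$. Before a non-pointwise layer with $c$ input channels, put $r=\lceil c^{1/d}\rceil$. If $\sigma\ge2r$, insert a *reset*, which changes the spacing to $r$. Each layer then multiplies the spacing by its stride. Every non-pointwise layer is entered with $\sigma<2r$, and so with
$$\sigma^d\le4^dc.\tag{6}$$

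This gives a sequence of *stages* $e=0,\dots,E$, consecutive stages being joined by a layer or a reset. Stage $e$ consists of a feature map of $F$, of shape $\mathbf n_e$, and a spacing $\sigma_e$. Define
$$\Phi_e=\sigma_e\max(1,\,2\bar n_e-2).$$
Then $\sigma_e\bar n_e\le\Phi_e$ and $\Phi_0\le2n$. A reset at least halves $\Phi$. A layer does not increase it, since $s\sigma_e\le\bar n_e\sigma_e\le\Phi_e$ and, by (2),
$$s\sigma_e(2\bar n_{e+1}-2)\le\sigma_e(2\bar n_e-2).$$
As $\Phi\ge1$, there are at most $J=\lceil\log_2(2n)\rceil$ resets.

**Canvases.** At stage $e$ we use the canvas of shape
$$\mathbf N_e=\max_{f\ge e}\sigma_f\mathbf n_f .$$
These shapes never grow, and $\bar N_e\le\Phi_e\le 2n$. The $j$-th reset starts on a canvas with
$$\bar N_e\le4n\,2^{-j}.\tag{7}$$
Across a layer, (2) gives $\sigma_e\mathbf n_e\le\sigma_{e+1}\mathbf n_{e+1}+\sigma_e(\mathbf k-1)$. Since $\mathbf N_e=\max(\sigma_e\mathbf n_e,\mathbf N_{e+1})$, it follows that
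$$\mathbf N_{e+1}\ge\mathbf N_e-\sigma_e(\mathbf k-1).\tag{8}$$

**Masks.** The resets divide the stages into *epochs*. For each axis $\alpha$, let
$$\Lambda_{e,\alpha}=\{0,\sigma_e,\dots,\sigma_e(n_{e,\alpha}-1)\}.$$
By (2), these sets are nested and decreasing within an epoch. Associate with the epoch the $d$ functions
$$\phi_\alpha(x)=\#\{e\text{ in the epoch}:\ x_\alpha\in\Lambda_{e,\alpha}\}.$$
If $e$ is the $t$-th stage of the epoch, then $x_\alpha\in\Lambda_{e,\alpha}$ exactly when $\phi_\alpha(x)\ge t$. Given these control channels, Property 3(b) and $d$ gates clean $c$ data channels at any stage of the epoch. This costs size $O(c^2)$ and depth $O(1)$.

We now arrange, by induction on $e$, that the data holds the feature map of stage $e$ at spacing $\sigma_e$ on $[\mathbf N_e]$, and that the control consists of $\mathbb 1$ and the current functions $\phi_\alpha$.

**The input (basis).** The initial data holds $X$ at spacing one. Property 3(a) creates the first functions $\phi_\alpha$, with size $O(C_0^2n)$.

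**A layer (inductive step).** A pointwise layer is applied unchanged. For any other layer, clean the data and apply Theorem 1, whose canvas condition follows from (8). By (5) and (6), the size is $O(cc'|\mathbf k|)$. All layers together contribute size $O(P)$ and depth $O(L)$.

**A reset (inductive step).** At the $j$-th reset, proceed as follows.

1. Clean the data and take its $r$-fold. This has one channel, because $r^d\ge c$.
2. Apply Lemma 1 with parameter $j$ and target canvas $[\mathbf N_{e+1}]$.
3. Create the functions $\phi_\alpha$ of the new epoch, and discard the old ones.
4. Unfold. The data now holds the same feature map at spacing $r$.

Steps 1 and 4 have size $O(c^2)$, which we charge to the following layer by (5). Steps 2 and 3 act on one data channel. By (7), their size is $O(2^{j/2}\cdot n2^{-j})$. All resets together have size $O(P+n)$.

**The output.** At the last stage, the data holds $F(X)$, of shape $\mathbf m$, at some spacing $\sigma$ on $[\sigma\mathbf m]$. Here $\sigma m\le2n$. It remains to reach spacing one on $[\mathbf m]$.

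Write $c=C_L$. Let $r=2^h$ be the largest power of two not exceeding $\min(\sigma,c^{1/d})$, and note that $h\le J$. Clean the data and take its $r$-fold, which has $w\le2c/r^d$ channels. Apply Lemma 1 with parameter $1$ and target canvas $[r\mathbf m]$. The size is $O(c^2+w^2\sigma m)$. By the choice of $r$, one of two cases holds.

- If $2r>c^{1/d}$, then $w\le2^d$, so $w^2\sigma m=O(n)$.
- If $2r>\sigma$, then $w^2\sigma m\le8c^2r^{1-2d}m\le8c^2m$.

Next, for $j=h,h-1,\dots,1$, halve the canvas $[2^j\mathbf m]$ as follows. Stack the maps $Z(\,\cdot+u)$ for $u\in[2]^d$. Use Property 3(a) and gates to erase the sites having an odd coordinate. Then apply Lemma 1, from spacing two to spacing one, with parameter $j$ and target canvas $[2^{j-1}\mathbf m]$.

Round $j$ acts on $w2^{d(h-j+1)}=O(c\,2^{-dj})$ stacked channels. Its size is therefore
$$O\big(2^{j/2}\cdot c^22^{-2dj}\cdot2^jm\big)=O\big(c^2m\,2^{-j/2}\big),$$
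and the rounds have total size $O(c^2m)$.

After the last round, the channels at site $i\in[\mathbf m]$ list, in a fixed order, the values that occupied the box $ri+[r]^d$ before the first round. These are the entries of $F(X)(i)$ and some zeros. A pointwise layer of size $O(c^2)$ selects $F(X)(i)$.

**Totals.** The gated net has size $O(P+C_0^2n+C_L^2m)$. Outside the uses of Lemma 1, it has $O(L+J)$ steps. Each parameter $j\in\{1,\dots,J\}$ is used at most three times, always on a canvas of side at most $2n$. These uses have total depth
$$O\Big(\sum_{j=1}^J\big(1+\log(1+J/j)\big)\Big)=O\Big(J+\log\binom{2J}{J}\Big)=O(J).$$
Property 4 now gives $G$. No shape, width or activation in the construction depends on the weights of $F$. ∎

We call a net a *classifier* if its output has one site.

**Corollary 1.** Every admissible classifier has a non-striding equivalent of size $O(P+C_0^2n)$ and depth $O(L+\log n)$.

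*Proof.* If $C_L^2\le P$, apply Theorem 2. Otherwise the last layer has $c'>c|\mathbf k|$. Split it into a linear layer that extracts the $c|\mathbf k|$ entries of the patch, followed by a pointwise layer. Their sizes are $(c|\mathbf k|)^2\le P$ and $cc'|\mathbf k|\le P$. Apply Theorem 2 to the net ending with the extraction, and append the pointwise layer. ∎

## 6. The Price of Removing Stride

We now show that Theorem 2 has no superfluous term. The competing non-striding nets may have any depth, filters and zero padding.

**Theorem 3.**

(a) *Input term.* For $C\ge1$ and $n\ge8$, there is an admissible ReLU classifier of size $O(C^2)$, with $C$ input channels on $[n]^d$ and scalar output, such that every non-striding equivalent with continuous activations has size at least $6^{-d}C^2\lfloor n/8\rfloor$.

(b) *Output term.* For $S\ge2$, $m\ge1$ and $C=S^d$, there is an admissible linear layer of size $C^2$, from one channel on $[Sm]^d$ to $C$ channels on $[m]^d$, such that every non-striding equivalent with locally Lipschitz activations has size at least $6^{-d}C^2m$.

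(c) *Parameter term.* For all $C_0,n,h\ge1$, there is an admissible ReLU classifier of size $C_0+2h$, with $C_0$ input channels on $[n]^d$ and scalar output, such that every non-striding ReLU equivalent has size at least $h/2$.

Consequently, if $n\ge8$ and $P$ exceeds a sufficiently large constant times $C_0^2$, the worst-case size of a smallest non-striding ReLU equivalent, over admissible ReLU classifiers of size at most $P$, is $\Theta(P+C_0^2n)$.

We use the following notation for a non-striding net. Its channel counts are $c_0,\dots,c_D$, its filter shapes are $\mathbf k_1,\dots,\mathbf k_D$, and
$$\boldsymbol\rho_t=\sum_{l\le t}(\mathbf k_l-1).$$
Renumber the sites of each layer by subtracting the accumulated left padding. Site $x$ of layer $t$ then reads the sites $x+[\mathbf k_t]$ of layer $t-1$. It depends only on the input in its *window* $x+[\boldsymbol\rho_t+1]$. If this window lies inside the image, then the site exists and no padding enters its computation. Its value is then a function $g_t$ of the input in the window, and $g_t$ does not depend on $x$.

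*Proof of Theorem 3.* (a) Let $x_0=(\lceil n/2\rceil,\dots,\lceil n/2\rceil)$ and
$$F(X)=\|X(x_0)-X(0)\|_1 .$$
To compute $F$, sub-sample with stride $\lceil n/2\rceil$, apply a filter of side two with $2C$ ReLU outputs, and sum. This has size $O(C^2)$.

Take a non-striding equivalent and put $q=\lfloor n/8\rfloor$. The window of its output contains $0$ and $x_0$, so $\bar\rho_D\ge q$. Let $\tau$ be the first index with $\bar\rho_\tau\ge q$. Fix $1\le t\le\tau$, and let $H_t$ be the filter of layer $t$. For $U:[q]^d\to\mathbb R^C$, extended by zero, define on $\mathbb Z^d$
$$\Delta_U(x)=g_{t-1}\big(U|_{x+[\boldsymbol\rho_{t-1}+1]}\big)-g_{t-1}(0),\qquad
\Psi_U(x)=\sum_{\kappa\in[\mathbf k_t]}H_t(\kappa)\Delta_U(x+\kappa).$$
The function $\Psi_U$ is supported in the box $-\boldsymbol\rho_t\le x\le q-1$, and it depends continuously on $U$.

We claim that $U\mapsto\Psi_U$ is injective. Suppose that $\Psi_U=\Psi_{U'}$ but $U(y)\ne U'(y)$. Form inputs $X$ and $X'$ by translating $U$ and $U'$ by $x_0-y$, and then setting the pixel at the origin to $U(y)$ in both. Then $F(X)=0<F(X')$.

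The windows of layer $t-1$ have side at most $q$. Any such window that meets the translated box lies in $x_0+(-2q,2q)^d$, so it is inside the image and avoids the origin. On all other windows, $X$ and $X'$ agree. Hence the two outputs of layer $t-1$, extended by zero, differ by exactly a translate of $\Delta_U-\Delta_{U'}$.

The pre-activations of layer $t$ therefore differ by a translate of $\Psi_U-\Psi_{U'}=0$. So the net gives the same output on $X$ and $X'$, a contradiction.

By invariance of domain, there is no continuous injection from $\mathbb R^A$ into $\mathbb R^B$ when $B<A$. Thus $c_t\,|q+\boldsymbol\rho_t|\ge Cq^d$. The same inequality is trivial for $t=0$. Lemma 2 below gives the bound.

(b) Take the layer with filter side $S$ and stride $S$ that lists each block of side $S$ in $C$ channels. It has size $C^2$ and is a bijection. The output of a non-striding equivalent depends only on an input box of shape $m+\boldsymbol\rho_D$. This box must cover the image, so $\bar\rho_D\ge m$. Apply Lemma 3 below.

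(c) A layer of size $C_0$ and stride $n$ extracts the first channel $z$ of $X(0)$. Two layers of size $h$ each then compute
$$F_\theta(X)=\sum_{l=0}^{h-1}\theta_l\,(z-l)_+ .$$
Fix $h$ inputs with $z=1,\dots,h$. The vector of values of $F_\theta$ on them is an invertible triangular function of $\theta\in\mathbb R^h$.

A ReLU architecture of size less than $h/2$ has fewer than $h$ weights and biases. Its vector of values is a locally Lipschitz function of these, so it ranges over a null set of $\mathbb R^h$. There are countably many architectures. Hence almost every $\theta$ has the required property.

The last assertion follows from (a), (c) and Corollary 1. ∎

**Lemma 2.** Let $q\ge1$ and $\bar\rho_D\ge q$, and let $\tau$ be the first index with $\bar\rho_\tau\ge q$. If $c_t\,|q+\boldsymbol\rho_t|\ge Cq^d$ for $0\le t\le\tau$, then
$$\sum_{t=1}^Dc_{t-1}c_t|\mathbf k_t|\ge6^{-d}C^2q.$$

*Proof.* Choose an axis $\alpha$ with $\rho_{\tau,\alpha}\ge q$, and let $1\le t\le\tau$. Since $\boldsymbol\rho_{t-1}<q$, we have $c_{t-1}\ge2^{-d}C$. Also $q+\boldsymbol\rho_t\le2q+\mathbf k_t\le3\max(q,\mathbf k_t)$, so
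$$c_t|\mathbf k_t|\ge3^{-d}C\,|\min(q,\mathbf k_t)|\ge3^{-d}C\min(q,k_{t,\alpha}).$$
Multiply the two bounds and sum over $t\le\tau$. Since $\sum_{t\le\tau}k_{t,\alpha}\ge q$, we have $\sum_{t\le\tau}\min(q,k_{t,\alpha})\ge q$. ∎

**Lemma 3.** Suppose a non-striding net with locally Lipschitz activations maps onto the space of $C$-channel feature maps on $[m]^d$, and $\bar\rho_D\ge m$. Then its size is at least $6^{-d}C^2m$.

*Proof.* Put $\boldsymbol\rho'_t=\boldsymbol\rho_D-\boldsymbol\rho_{D-t}$. The output is a locally Lipschitz function of at most $c_{D-t}|m+\boldsymbol\rho'_t|$ entries of layer $D-t$. Such a function cannot map onto a space of higher dimension. Hence $c_{D-t}|m+\boldsymbol\rho'_t|\ge Cm^d$. Lemma 2 is purely numerical, and we apply it to the reversed sequences with $q=m$. ∎

## 7. Discussion and Implications

By Corollary 1, striding saves at most a constant factor in parameters for any classifier with $P\ge C_0^2n$. For $224\times224$ colour images, $C_0^2n=2016$. The size bound holds with all weights of the new architecture untied. Thus the large amount of parameter sharing found in [1] comes from that particular conversion.

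Our construction differs from [1] in using padding instead of a reshape. Without a reshape, the padding is essential.

**Proposition 1.** For infinitely many $n$, there is an unpadded linear classifier on one channel of side $n$ with the following properties. It has a non-striding equivalent of size $O(n)$. Every unpadded non-striding equivalent with locally Lipschitz activations has size at least $6^{-d}n^{2-1/(2d)}$.

*Proof.* Let $r\ge2$, $q=r^{2d-1}$ and $n=(r-1)q+1$, so that $r^{2d}/2\le n\le r^{2d}$. Put $F(X)=(X(qu))_{u\in[r]^d}$. Sub-sampling followed by one filter of side $r$ computes $F$ with size $1+r^{2d}$. Corollary 1 gives the upper bound.

An unpadded non-striding equivalent has $\boldsymbol\rho_D=n-1\ge q$. Apply its filters to an image of side $rq$. The output has side $q$, and its value at $x$ is $(X(x+qu))_{u\in[r]^d}$. This map is a bijection. Lemma 3 gives size at least $6^{-d}r^{2d}q\ge6^{-d}n^{2-1/(2d)}$. ∎

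One may also grant the reshape for free, as [1] does. Call a ReLU net a *pyramid of width $C$* if it reads one channel on $[n]^d$, where $n=2^L\ge4$, and has $L$ unpadded layers with filter side two, stride two and at most $C$ channels.

**Proposition 2.** After a suitable reshape of the input, every pyramid of width $C$ has a non-striding equivalent of size $O(C^2n^{2d/(2d+1)})$. Some pyramid of width $2^{d+1}$ requires size at least $n^{2d/(2d+1)}$ after any linear preprocessing, and at least $n^{2d}$ after the reshape of [1]. The lower bounds hold for all activations.

*Proof.* Let $l=\lfloor L/(2d+1)\rfloor$ and $t=2^l$. Move each input block of side $t$ into channels. As in [1], the first $l$ layers become pointwise, with channel counts at most $C(t/2^i)^d$ for $0\le i\le l$. Their total size is $O(C^2t^{2d})$. Corollary 1 converts the remaining layers with size $O(C^2L+C^2n/t)$. This proves the upper bound.

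A pyramid of width $2^{d+1}$ computes $F(X)=\|X\|_1$. Its first layer takes positive and negative parts, and the other layers sum. Suppose a non-striding net of size $Q$ computes $F$ from a linear image of $X$.

Since $1+\bar\rho_D\le Q$, the output depends on at most $Q^d$ sites in each layer. Consider the linear map from $X$ to these sites of the preprocessed input. Consider also the linear map from $X$ to the bias-free pre-activations at these sites of layer one. Both maps are injective, because an element $V$ of either kernel has $F(V)=F(0)=0$. Hence $c_0,c_1\ge(n/Q)^d$. From $Q\ge c_0c_1$ we obtain $Q^{2d+1}\ge n^{2d}$.

The reshape of [1] gives $c_0=n^d$ channels at one site. At most $|\mathbf k_1|$ sites of layer one read that site, so injectivity gives $c_1|\mathbf k_1|\ge n^d$. Therefore $Q\ge n^{2d}$. ∎

Theorem 2 has several limitations. The new net is built for one image shape, contains long one-dimensional filters, and adds ReLU channels when the original activation is different. The conversion of [1] keeps the depth and the activation, and its size does not depend on the image. With its free reshape, it can therefore be smaller when the output is a large image. Our bounds also concern representation only. The new net may need more arithmetic, the constant $K$ in Property 4 may be large, and we make no claim about training.

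## 8. A Toy Example

We first follow a reset by hand. Take $d=1$ and a two-channel signal $(a_i,b_i)$ of length four, held at spacing four. Here $r=2$. Folding gives state $0$ of Lemma 1, and two jumps complete the compaction.

```
state 0:  a0 b0 .  .  a1 b1 .  .  a2 b2 .  .  a3 b3 .  .
state 1:  a0 b0 a1 b1 .  .  .  .  a2 b2 a3 b3 .  .  .  .
state 2:  a0 b0 a1 b1 a2 b2 a3 b3 .  .  .  .  .  .  .  .
```

The first jump moves every second block of four sites left by two. The second moves the second block of eight sites left by four. Unfolding the last row gives the signal at spacing two.

Next, take a two-dimensional pyramid with exactly $C$ output channels in each layer. Layer $l\ge2$ has size $4C^2$. In [1] it becomes a pointwise layer from $C(n/2^{l-1})^2$ to $C(n/2^l)^2$ channels. Under dilation it becomes a filter of side $2^{l-1}+1$, which can be factored into a horizontal and a vertical layer through $2C$ channels. Summing over the layers gives the following sizes.

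| Architecture | Input | Size |
|---|---|---|
| Strided pyramid | original | $\Theta(C^2\log n)$ |
| Conversion of [1] | reshaped | $\Theta(C^2n^4)$ |
| Dilation, written as ordinary filters | original | $\Theta(C^2n^2)$ |
| Dilation, factored along the axes | original | $\Theta(C^2n)$ |
| Corollary 1 | original | $O(C^2\log n+n)$ |

Among these conversions, only the last avoids multiplying $C^2$ by a power of $n$.

## 9. Conclusion

Stride can be removed from an all convolutional net without changing its input or its output. The cost is a constant factor in size, together with two additive terms determined by the input and output tensors, and the depth stays $O(L+\log n)$. Each term in the size bound is necessary. For a classifier with at least $C_0^2n$ parameters, striding saves no more than a constant factor.
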